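\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\DA}{D_A^{(\alpha)}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Peq}{\mathcal{P}[\bm m,\bm\sigma]}
\newcommand{\Ple}{\mathcal{P}_{\le}[\bm m,\bm\sigma]}
\newcommand{\Pfree}{\mathcal{P}_{\mathrm{free}}}

\begin{document}

\title{Tight Lower Bounds for $\alpha$-Divergences Among Several Distributions with Given Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two probability measures with given variances and distinct given means, a pair on two points always minimizes the $\alpha$-divergence exactly when $\alpha\in[-1,2]$. We extend this theorem of Nishiyama to weighted sums of the divergences of $n$ probability measures on the real line from a common reference measure, where all the means and positive variances are given. For $\alpha\in(-1,1]$, and apart from at most $n+1$ values of the reference mean, we prove that the minimizer exists, is unique, and is supported on at most $n+1$ points. This number cannot be reduced, and $(-1,1]$ is the exact range in which the statement holds for every $n$. We also show that, for $\alpha\le1$, every family with finite variances can be replaced by one on $n+1$ points with the same means, without increasing any variance or any of the $n$ divergences. For each $\alpha>1$, some families need at least $2n-O(1)$ points. A version with a free reference measure gives an $n$-point theorem for the mutual information.
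\end{abstract}

\section{Introduction}
The $\alpha$-divergences~\cite{cichocki} form a one-parameter family that joins the Kullback-Leibler divergence, the Hellinger distance and the $\chi^2$-divergence. Bounds on them in terms of means and variances go back to the Hammersley--Chapman--Robbins inequality~\cite{chapman}. Tight bounds for the Kullback-Leibler divergence and the Hellinger distance were found in~\cite{ns,nhell}. Nishiyama~\cite{nishiyama} then proved that, for distinct means, a pair on a common two-point set is always optimal if and only if $\alpha\in[-1,2]$. Bach~\cite{bach} gave dual formulas and spectral lower bounds for $f$-divergences under moment constraints, and Salazar~\cite{salazar} established the two-point bound for operator convex $f$, including its quantum version.

These results compare two measures. In classification and in channel problems, one compares several measures $P_1,\dots,P_n$ with one reference measure $Q$, through
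\begin{align*}
\sum_{i=1}^n w_i\DA(P_i\|Q).
\end{align*}
Minimizing over $Q$ leads to the mutual information and to Sibson's information radius~\cite{sibson}. The two-point theorem can be applied to each term, but the resulting bound is generally not tight, because each term calls for a different $Q$. Globerson and Tishby~\cite{gt} studied the minimum of the mutual information under moment constraints, and noted a two-point solution in an example with two classes. For general $n$, Richter's form of Carath\'eodory's theorem~\cite{richter} reduces the problem to $4n+3$ points.

In this paper, we show that one point for each measure is enough when $\alpha\in(-1,1]$. With positive variances, and outside at most $n+1$ values of the mean of $Q$, the tight lower bound is attained by a unique family, which lies on at most $n+1$ points. For every other $\alpha$, this fails for some $n$. For $n=1$ and positive variances, the result and the symmetry $\alpha\leftrightarrow1-\alpha$ give back the theorem of~\cite{nishiyama} on $(-1,2)$. The orders $\alpha\in(1,2]$ are thus covered by the two-point theorem but not by its extension to all $n$. Indeed, for $\alpha>1$ the number of points required can be as large as $2n-O(1)$.

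The proof uses convex duality, as in~\cite{bach,gt}, to identify the support with local maxima of a sum of kernels. A mixture of $n$ Gaussian kernels on the line has at most $n$ modes~\cite{cw}. For inverse powers of quadratics, the corresponding bound follows from a conjecture of Gabrielov, Novikov and Shapiro~\cite{gns}, recently proved by Duan~\cite{duan} and by Oliveira~\cite{oliveira}. Negative $\alpha$ leads to positive powers, so we include a direct proof of the count that we need, based on Weinstein's axially symmetric potentials~\cite{weinstein}. Our uniqueness argument uses a planar potential of collinear charges, a device that also appears in~\cite{oliveira}. The examples for $\alpha>1$ use compactly supported kernels, whose irregular mode counts were studied by Hall, Minnotte and Zhang~\cite{hall}.

Section~\ref{sec:pre} fixes the notation. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conc} contains closing remarks, and the Appendices supply the proofs of the lemmas.

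\section{Preliminaries}\label{sec:pre}
All measures are Borel measures on $\Reals$.

\begin{definition}
For $t>0$, let
\begin{align*}
f(t):=\begin{dcases}
\frac{t^\alpha-\alpha t+\alpha-1}{\alpha(\alpha-1)},&\alpha\ne0,1,\\
t-1-\log t,&\alpha=0,\\
t\log t-t+1,&\alpha=1,
\end{dcases}
\end{align*}
and let $f(0):=\lim_{t\downarrow0}f(t)$. Put $F(p,q):=qf(p/q)$ for $q>0$ and $F(p,0):=p\lim_{t\to\infty}f(t)/t$, with $0\cdot\infty=0$. The {\em $\alpha$-divergence} between finite measures $P,Q$ with densities $p,q$ with respect to $\mu$ is
\begin{align*}
\DA(P\|Q):=\int F(p,q)\,\dif\mu.
\end{align*}
We write $f^*(u):=\sup_{t\ge0}(ut-f(t))$ for the conjugate of $f$.
\end{definition}

For probability measures and $\alpha\ne0,1$, the divergence equals $(\int p^\alpha q^{1-\alpha}\dif\mu-1)/(\alpha(\alpha-1))$. It is nonnegative, jointly convex and positively homogeneous, and it is weakly lower semicontinuous on pairs of probability measures~\cite{lv}. It also satisfies $\DA(P\|Q)=D_A^{(1-\alpha)}(Q\|P)$.

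\begin{definition}
A {\em family} is a tuple $\bm P=(P_0,P_1,\dots,P_n)$ of probability measures, where $n\ge1$. Its {\em reference measure} is $Q:=P_0$. For $\bm m=(m_0,\dots,m_n)$ and $\bm\sigma=(\sigma_0,\dots,\sigma_n)$, we use the following sets of families.
\begin{itemize}
\item $\PP_k$: all the $P_i$ are concentrated on one set of at most $k$ points.
\item $\Peq$: each $P_i$ has mean $m_i$ and variance $\sigma_i^2$.
\item $\Ple$: each $P_i$ has mean $m_i$ and variance at most $\sigma_i^2$.
\item $\Pfree$: $P_1,\dots,P_n$ are as in $\Ple$, and $Q$ is arbitrary.
\end{itemize}
\end{definition}

\begin{definition}
For weights $w_1,\dots,w_n>0$ with sum $1$, let
\begin{align*}
J(\bm P):=\sum_{i=1}^nw_i\DA(P_i\|Q),\qquad \Lambda:=\inf_{\bm P\in\Peq}J(\bm P).
\end{align*}
\end{definition}

\begin{definition}
A {\em certificate} consists of concave polynomials $\phi_1,\dots,\phi_n$ and a convex polynomial $\psi$, all of degree at most $2$, such that
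\begin{align}\label{eq:h}
h(x):=\psi(x)-\sum_{i=1}^nw_if^*(\phi_i(x))\ge0\quad\text{for all }x\in\Reals.
\end{align}
Its {\em value} is $\sum_{i=1}^nw_iL_i(\phi_i)-L_0(\psi)$, where $L_i(c_0+c_1x+c_2x^2):=c_0+c_1m_i+c_2(m_i^2+\sigma_i^2)$.
\end{definition}

\begin{definition}
Let $N_\alpha(n)$ be the least $k$ with the following property. For every family $\bm P$ with finite variances, there is $\bm R\in\PP_k$ with the same means, no larger variances, and
\begin{align*}
\DA(R_i\|R_0)\le\DA(P_i\|P_0)\quad\text{for all }i=1,\dots,n.
\end{align*}
\end{definition}

\section{Main results}\label{sec:main}

\begin{theorem}\label{th:main}
Let $\sigma_0,\dots,\sigma_n>0$.
\begin{enumerate}[(a)]
\item Let $-1<\alpha\le1$, and suppose that $m_0,\dots,m_n$ are not all equal. Then $J$ has exactly one minimizer $\bm R$ on $\Ple$, and
\begin{align*}
\bm R\in\PP_{n+1},\qquad J(\bm R)=\Lambda=\max_{\text{certificates}}\Bigl(\sum_{i=1}^nw_iL_i(\phi_i)-L_0(\psi)\Bigr).
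\end{align*}
There is a number $m_*$, not depending on $(m_0,\sigma_0)$, such that $\bm R\in\Peq$ whenever
\begin{align}\label{eq:generic}
m_0\notin\{m_1,\dots,m_n,m_*\}.
\end{align}
If $m_1=\dots=m_n$, and in particular if $n=1$, one can take $m_*=m_1$.

\item If $\alpha\le-1$, then
\begin{align*}
\Lambda=\frac1{\alpha(\alpha-1)}\sum_{i=1}^nw_i\Bigl[\Bigl(1+\frac{(m_i-m_0)^2}{\sigma_i^2}\Bigr)^{-\alpha}-1\Bigr].
\end{align*}

\item If $\alpha\notin(-1,1]$, there are $n$, weights $w_i$, and a nonempty open set of $(\bm m,\bm\sigma)$ on which no family in $\PP_{n+1}\cap\Peq$ attains $\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

If all the means coincide, then $\Lambda=0$ by Lemma~\ref{lem:compact} below. The next theorem treats the $n$ divergences simultaneously.

\begin{theorem}\label{th:number}
If $\alpha\le1$, then $N_\alpha(n)=n+1$ for every $n$. If $\alpha>1$, there is a constant $C_\alpha$ such that $N_\alpha(n)\ge2n-C_\alpha$ for every $n$.
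\end{theorem}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

The R\'enyi divergence of order $\alpha\in(0,\infty)$ is a strictly increasing function of $\DA$, so Theorem~\ref{th:number} holds for it as well. When the reference measure is free, one point is saved.

\begin{theorem}\label{th:free}
Let $-1<\alpha\le1$ and $\sigma_1,\dots,\sigma_n>0$, and suppose that $m_1,\dots,m_n$ are not all equal. Then $J$ has exactly one minimizer $\bm R$ on $\Pfree$, and $\bm R\in\PP_n$. The mean of $R_0$ serves as $m_*$ in Theorem~\ref{th:main}. For $i\ge1$, the variance of $R_i$ equals $\sigma_i^2$ whenever $m_i\ne m_*$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

\begin{corollary}
Let $Y$ take the values $1,\dots,n$ with probabilities $w_i>0$. Suppose that $\sigma_i>0$ and $m_i\ne\sum_{j=1}^nw_jm_j$ for all $i\ge1$. Among the joint laws with $\mathbb E[X|Y=i]=m_i$ and $\Var(X|Y=i)=\sigma_i^2$, exactly one minimizes the mutual information $I(X;Y)$. Under this law, $X$ takes at most $n$ values.
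\end{corollary}
\begin{proof}
Let $\alpha=1$, and let $P_i$ be the law of $X$ given $Y=i$. The minimum of $J$ over $Q$ is $I(X;Y)$, and it is attained only at $Q=\sum_iw_iP_i$. Hence $m_*=\sum_iw_im_i$, and Theorem~\ref{th:free} applies.
\end{proof}

The following corollary tells exactly when Theorem~\ref{th:main} is stronger than a termwise use of~\cite{nishiyama}.

\begin{corollary}
Let $-1<\alpha\le1$, let all $\sigma_i>0$, and let $m_i\ne m_0$ for $i\ge1$. Denote by $d_i$ the $\alpha$-divergence of the two-point pair with means $(m_i,m_0)$ and variances $(\sigma_i^2,\sigma_0^2)$. Then $\Lambda\ge\sum_iw_id_i$, with equality if and only if the points $(m_i,m_i^2+\sigma_i^2)$, $0\le i\le n$, are collinear.
\end{corollary}
\begin{proof}
The first two moments identify the probability measures on $\{u,u'\}$ with the chord from $(u,u^2)$ to $(u',u'^2)$. So each two-point pair is unique, and collinearity is equivalent to $\PP_2\cap\Peq\ne\emptyset$. By Theorem~\ref{th:main}(a) for $n=1$, we have $\DA(P_i\|Q)\ge d_i$ on $\Ple$, with equality only for the two-point pair. If $\Lambda=\sum_iw_id_i$, all members of the minimizer $\bm R$ therefore lie on the two atoms of $R_0$ and have the given variances. Conversely, a family in $\PP_2\cap\Peq$ attains every $d_i$.
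\end{proof}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proofs of Theorem~\ref{th:main}(a) and Theorem~\ref{th:free}}

\begin{lemma}\label{lem:compact}
Let $\alpha\in\Reals$.
\begin{enumerate}[(1)]
\item If $\bm P^{(j)}\in\PP_\le[\bm m^{(j)},\bm\sigma^{(j)}]$ and $(\bm m^{(j)},\bm\sigma^{(j)})\to(\bm m,\bm\sigma)$, a subsequence converges weakly to a family in $\Ple$. The limit is in $\PP_k$ if all the $\bm P^{(j)}$ are.
\item For positive $\sigma_0,\dots,\sigma_n$, the number $\Lambda$ is finite, depends continuously on $(\bm m,\bm\sigma)$, and is the minimum of $J$ on $\Ple$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dual}
If $\sigma_0,\dots,\sigma_n>0$, there is a certificate with value $\Lambda$.
\end{lemma}
\begin{proof}[Proofs of Lemmas~\ref{lem:compact} and~\ref{lem:dual}]
See Appendix~\ref{ap:dual}.
\end{proof}

In the rest of this subsection, $-1<\alpha\le1$. For $\alpha<1$, put $\gamma:=\alpha/(1-\alpha)$, so that $\gamma>-1/2$. Call $z=\xi+\mathrm i\eta$ a {\em site} if $\eta>0$, or if $\eta=0$ and $\alpha<0$. For a site $z$, define
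\begin{align*}
g_z(x):=\begin{dcases}
\gamma^{-1}|x-z|^{-2\gamma},&\alpha\ne0,1,\\
-\log|x-z|^2,&\alpha=0,\\
e^{-(x-\xi)^2/(2\eta)},&\alpha=1,
\end{dcases}
\qquad
\ell_z(x):=\begin{dcases}
|x-z|^{-2\gamma-2},&\alpha<1,\\
g_z(x),&\alpha=1.
\end{dcases}
\end{align*}

\begin{lemma}\label{lem:modes}
Let $z_1,\dots,z_r$ be sites with $r\ge1$, and let $c_i>0$, $A\ge0$ and $b\in\Reals$. The function
\begin{align*}
v(x)=\sum_{i=1}^rc_ig_{z_i}(x)-A(x-b)^2
\end{align*}
has at most $r+1$ strict local maxima, and at most $r$ if $A=0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:modes}.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $z_1,\dots,z_k$ be distinct nonreal sites, where $k\ge0$. Let $\nu$ be a signed measure on at most $k+1$ points such that $\nu(\Reals)=0$ and $\int x^j\ell_{z_i}\dif\nu=0$ for $j=0,1,2$ and all $i$. Then $\nu=0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:unique}.
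\end{proof}

\begin{proof}[Proofs of Theorem~\ref{th:main}(a) and Theorem~\ref{th:free}]
We proceed in five steps. In Steps 1--3, the data are as in Theorem~\ref{th:main}(a).

\emph{Step 1: the form of a certificate.}
For any certificate and any $\bm P\in\Ple$, the difference between $J(\bm P)$ and the value of the certificate is
\begin{align}\label{eq:gap}
&\sum_{i=1}^nw_i\int\bigl(F(p_i,q)-p_i\phi_i+qf^*(\phi_i)\bigr)\dif\mu+\int h\,\dif Q\nonumber\\
&\quad+\sum_{i=1}^nw_i\Bigl(\int\phi_i\,\dif P_i-L_i(\phi_i)\Bigr)+\Bigl(L_0(\psi)-\int\psi\,\dif Q\Bigr).
\end{align}
Every term is nonnegative. At points with $q=0$, this uses that $f^*(u)<\infty$ implies $u\le\lim_{t\to\infty}f(t)/t$. If $\psi$ is constant, the same identity holds on all of $\Pfree$. With Lemma~\ref{lem:dual}, this proves the formula for $\Lambda$ as a maximum.

Fix a certificate with value $\Lambda$. Call a family \emph{extremal} if $J=\Lambda$ and it lies in $\Ple$, or in $\Pfree$ in the case of constant $\psi$. By Lemma~\ref{lem:compact}, $\Ple$ contains an extremal family. For an extremal family, all the terms of \eqref{eq:gap} vanish.

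For $\alpha=1$, we have $f^*(u)=e^u-1$, and the supremum is attained only at $t=e^u$. For $\alpha<1$, put $\theta=1-(1-\alpha)u$. If $\theta>0$, then
\begin{align*}
f^*(u)=\frac{\theta^{-\gamma}-1}{\alpha}\quad(\alpha\ne0),\qquad f^*(u)=-\log\theta\quad(\alpha=0),
\end{align*}
and the supremum is attained only at $t=\theta^{-\gamma-1}$. The only other case with $f^*(u)<\infty$ is $\theta=0$, $\alpha<0$. There $f^*(u)=-1/\alpha$, and the supremum is not attained. Note also that $F(p,0)-pu=p\theta/(1-\alpha)$.

No $\phi_i$ has degree exactly $1$. For $\alpha<1$, this is because $\phi_i$ is bounded above. For $\alpha=1$, it is because $e^{\phi_i}$ grows at most quadratically by \eqref{eq:h}. Hence, for an extremal family, each $i\ge1$ falls into one of two cases.
\begin{itemize}
\item $\phi_i$ is constant. The vanishing of the first term of \eqref{eq:gap} makes $p_i$ a constant multiple of $q$, so $P_i=Q$. (The value $\theta=0$ would force $Q=0$.)
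\item $\phi_i$ is strictly concave. Then $\Var(P_i)=\sigma_i^2$. There are a site $z_i$ and constants $c_i,c_i'>0$, determined by $\phi_i$, such that $w_if^*(\phi_i)-c_ig_{z_i}$ is constant and
\begin{align}\label{eq:ratio}
P_i=c_i'\ell_{z_i}Q+t_i\delta_{z_i},\qquad t_i\ge0.
\end{align}
The last term is present only if $z_i$ is real, and in that case $Q(\{z_i\})=0$.
\end{itemize}
Since the means are not all equal, the second case occurs for some $i$. Finally, $\gamma>-1/2$ gives $g_z(x)=o(|x|)$ as $|x|\to\infty$, and the same is clear for $\alpha=1$. By \eqref{eq:h}, $\psi$ is therefore constant or strictly convex.

\emph{Step 2: the support.}
Suppose that the $z_i$ consist of $k$ distinct nonreal sites and $l$ distinct real sites, so that $1\le k+l\le n$. Near a real site $z$,
\begin{align*}
h(x)-h(z)\sim C|x-z|^{-2\gamma},\qquad C>0,\quad0<-2\gamma<1.
\end{align*}
Thus $z$ is a strict local minimum of $h$. On each interval complementary to the real sites, $h$ is analytic and nonconstant. If $l>0$, this follows from the behavior just described. If $l=0$, it follows because $\sum_ic_ig_{z_i}$ is nonconstant and $o(|x|)$, and so is not a polynomial.

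Let $Z$ be the set of zeros of $h$ that are not real sites. These zeros are isolated, so they are strict local minima too. Up to a constant, $-h$ has the form in Lemma~\ref{lem:modes} with $r=k+l$. Consequently,
\begin{align}\label{eq:Z}
|Z|\le k+1,\qquad\text{and }|Z|\le k\text{ if $\psi$ is constant}.
\end{align}
The reference measure of an extremal family is concentrated on $Z$. By \eqref{eq:ratio}, the whole family is concentrated on $Z$ and the real sites. It therefore belongs to $\PP_{n+1}$, and to $\PP_n$ if $\psi$ is constant.

\emph{Step 3: uniqueness.}
Let $Q,Q'$ be the reference measures of two extremal families. If $z_i$ is nonreal, both $c_i'\ell_{z_i}Q$ and $c_i'\ell_{z_i}Q'$ have mass $1$, mean $m_i$ and variance $\sigma_i^2$. By \eqref{eq:Z}, Lemma~\ref{lem:unique} applies to $\nu=Q-Q'$ and gives $Q=Q'$. The other members are determined by Step 1, since $t_i$ is fixed by the total mass. Hence there is exactly one extremal family.

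\emph{Step 4: the free reference measure.}
Assume the hypotheses of Theorem~\ref{th:free}. For $\bm P\in\Pfree$ with $J(\bm P)<\infty$, let
\begin{align*}
M:=\Bigl(\sum_{i=1}^nw_ip_i^\alpha\Bigr)^{1/\alpha},\qquad G:=\int M\dif\mu.
\end{align*}
Here $M$ is the weighted geometric mean if $\alpha=0$, and $M=0$ where $\alpha\le0$ and some $p_i$ vanishes. Then $G>0$. Let $\bar Q$ have the density $M/G$. Direct substitution gives Sibson's identity~\cite{sibson}
\begin{align*}
J(\bm P)=\frac{G^\alpha-1}{\alpha(\alpha-1)}+G^\alpha\DA(\bar Q\|Q),
\end{align*}
whose first term is to be read as $-\log G$ for $\alpha=0$ and as $\sum_iw_iD_A^{(1)}(P_i\|\bar Q)$ for $\alpha=1$.

We may thus take $Q=\bar Q$ along a minimizing sequence. Along it, $G$ stays away from $0$: we have $G\ge w_1^{1/\alpha}$ for $\alpha>0$, and for $\alpha\le0$ this follows from the boundedness of $J$. Since $M\le\sum_iw_ip_i$, the second moments of $\bar Q$ are bounded. Lemma~\ref{lem:compact}(1) and lower semicontinuity give a minimizer $\bm R$ on $\Pfree$ with $\Var(R_0)<\infty$.

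Let $m_*$ be the mean of $R_0$, and apply Steps 1--3 with $m_0=m_*$ and any $\sigma_0^2>\Var(R_0)$. The family $\bm R$ is extremal, so the last term of \eqref{eq:gap} vanishes, and $\psi$ is constant. The extremal families are then exactly the minimizers on $\Pfree$. Hence $\bm R$ is unique and lies in $\PP_n$. If $m_i\ne m_*$, then $R_i\ne R_0$, so $\Var(R_i)=\sigma_i^2$.

\emph{Step 5: exact variances.}
Return to the data of Theorem~\ref{th:main}(a), with minimizer $\bm R$, and assume \eqref{eq:generic}. For $i\ge1$ we have $R_i\ne R_0$, so $\Var(R_i)=\sigma_i^2$. If $\psi$ were constant, $\bm R$ would minimize $J$ on $\Pfree$ by \eqref{eq:gap}. When $m_1,\dots,m_n$ are not all equal, Step 4 would give $m_0=m_*$. When they are all equal, the minimum on $\Pfree$ is $0$, which would give $m_0=m_1$. Both are excluded. Hence $\psi$ is strictly convex, and $\Var(R_0)=\sigma_0^2$.
\end{proof}

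\subsection{Proofs of Theorem~\ref{th:main}(b) and of Theorem~\ref{th:main}(c) for $\alpha\le-1$}\label{sub:neg}
\begin{proof}
Put $a_i:=m_i-m_0$, and let $\bm P\in\Ple$. If $\DA(P_i\|Q)<\infty$, the density $\lambda_i=\dif Q/\dif P_i$ exists. The Cauchy--Schwarz inequality, applied as in~\cite{chapman} to $-a_i=\int(\lambda_i-1)(x-m_i)\dif P_i$, gives $\int\lambda_i\dif Q\ge1+a_i^2/\sigma_i^2$. By Jensen's inequality,
\begin{align}\label{eq:neg}
1+\alpha(\alpha-1)\DA(P_i\|Q)=\int\lambda_i^{-\alpha}\dif Q\ge\Bigl(\int\lambda_i\dif Q\Bigr)^{-\alpha}\ge\Bigl(1+\frac{a_i^2}{\sigma_i^2}\Bigr)^{-\alpha}.
\end{align}
Take $R_0=\delta_{m_0}$, and $R_i=R_0$ if $a_i=0$. If $a_i\ne0$, let $R_i$ have mass $\sigma_i^2/(\sigma_i^2+a_i^2)$ at $m_0$ and its remaining mass at $u_i:=m_i+\sigma_i^2/a_i$. This family lies in $\PP_{n+1}\cap\Ple$ and gives equality in \eqref{eq:neg} for every $i$. Item (b) follows from Lemma~\ref{lem:compact}(2).

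Now suppose that $\bm P\in\Peq$ attains $\Lambda$ and that all $a_i\ne0$. Equality in the Cauchy--Schwarz inequality gives $\lambda_i(x)=a_i(u_i-x)/\sigma_i^2$, $P_i$-almost surely. If $\alpha<-1$, equality in Jensen's inequality then forces $Q$ to be a point mass, contrary to $\sigma_0>0$. If $\alpha=-1$, take $n=2$ and $a_1<0<a_2$. Since $\lambda_1,\lambda_2\ge0$, the measure $Q$ is concentrated on $[u_1,u_2]$. This is impossible on the open set where $\sigma_0>u_2-u_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:number} for $\alpha\le1$}
\begin{proof}
A probability measure with mean $m_i$ and variance at most $\sigma_i^2$ gives positive mass to $[m_i-\sigma_i,m_i+\sigma_i]$. Taking these $n+1$ intervals to be disjoint shows that $N_\alpha(n)\ge n+1$.

For the converse, let $\bm P\in\Peq$, where zero variances are allowed. Write $D_i(\bm R):=\DA(R_i\|R_0)$. An index with $D_i(\bm P)=\infty$ can be removed and restored at the end with $R_i=\delta_{m_i}$, at the cost of one point. If all the remaining means are equal, one point suffices for them. So we assume that all $D_i(\bm P)$ are finite and that the means are not all equal.

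Let $\mathcal C_j$ be the set $\Ple$ with each $\sigma_i$ replaced by $\sigma_i+1/j$. By Lemma~\ref{lem:compact}(1) and lower semicontinuity, it is enough to find, for each $j\ge1$, a family $\bm R\in\PP_{n+1}\cap\mathcal C_j$ with
\begin{align}\label{eq:approx}
D_i(\bm R)\le D_i(\bm P)+\frac{\log n}{j}\quad\text{for all }i\ge1.
\end{align}
For $\alpha\le-1$, the family of Subsection~\ref{sub:neg} has this property. For $-1<\alpha\le1$, let $\bm R$ minimize
\begin{align*}
\sum_{i=1}^n\exp\bigl(j(D_i(\bm R)-D_i(\bm P))\bigr)
\end{align*}
on the weakly compact set $\mathcal C_j$. The minimum is at most $n$, which gives \eqref{eq:approx}. Choose weights $w_i>0$ proportional to the $n$ terms of this sum. For any $\bm R'\in\mathcal C_j$ with finite divergences, convexity gives
\begin{align*}
D_i((1-t)\bm R+t\bm R')\le D_i(\bm R)+t\bigl(D_i(\bm R')-D_i(\bm R)\bigr).
\end{align*}
Letting $t\downarrow0$ and using the minimality of $\bm R$, we get $\sum_iw_i(D_i(\bm R')-D_i(\bm R))\ge0$. Thus $\bm R$ minimizes $J$ on $\mathcal C_j$, and $\bm R\in\PP_{n+1}$ by Theorem~\ref{th:main}(a).
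\end{proof}

\subsection{Proofs of Theorem~\ref{th:main}(c) and Theorem~\ref{th:number} for $\alpha>1$}
Let $\kappa:=\alpha/(\alpha-1)>1$, $K(x):=(1-x^2)_+^\kappa$ and $K_\tau(x):=\sum_{j\in\mathbb Z}K(x-j\tau)$.

\begin{lemma}\label{lem:periodic}
There is $\tau\in(0,2)$ such that $K_\tau$ attains its maximum at two points that are not congruent modulo $\tau$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:periodic}.
\end{proof}

\begin{proof}[Proofs of Theorem~\ref{th:main}(c) and Theorem~\ref{th:number} for $\alpha>1$]
Fix this $\tau$, let $K^*:=\max K_\tau$, and put $C_\alpha:=4/\tau$. We may assume $n\tau\ge2$, since otherwise $2n-C_\alpha<0$. For $1\le i\le n$, define
\begin{align*}
b_i(x):=1-(x-i\tau)^2,\qquad k_i:=(b_i)_+^{\kappa-1},\qquad V:=\sum_{i=1}^n(b_i)_+^\kappa.
\end{align*}
Then $V\le K^*$ on $\Reals$, and $V=K_\tau$ on $I:=[1,(n+1)\tau-1]$. Let $E$ consist of the points of $I$ in the two residue classes from Lemma~\ref{lem:periodic}. We have $V=K^*$ on $E$ and $|E|\ge2n-C_\alpha$. Each set $I\cap\{b_i>0\}$ contains a half-open interval of length $\tau$, and hence two points of $E$.

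The set $\{V=K^*\}$ is countable. Indeed, between consecutive points of the form $i\tau\pm1$, the function $V$ is zero or a sum of some of the $b_i^\kappa$. Such a sum is analytic on the interval where all its $b_i$ are positive, and it is nonconstant. For integer $\kappa$, it is a polynomial of degree $2\kappa$. Otherwise, exactly one of its terms has an unbounded derivative of order $\lceil\kappa\rceil$ at the right end of that interval.

Next, let $\Phi(x):=(k_i(x),xk_i(x))_{i=1}^n\in\Reals^{2n}$. We claim that the vectors $\Phi(x)$, $x\in E$, are linearly independent. Suppose that $\sum_{x\in E}c_x\Phi(x)=0$, and let $x_0$ be the least point with $c_{x_0}\ne0$. Choose $i$ with $(i-1)\tau+1\le x_0<i\tau+1$. Since $\tau<2$, we have $1\le i\le n$ and $k_i(x_0)>0$. The interval $[x_0,i\tau+1)$ contains at most two points of $E$, and $k_i$ vanishes to its right. The two equations with index $i$ therefore force $c_{x_0}=0$, which proves the claim.

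As $Q$ runs over the probability measures with support $E$, the vector $\int\Phi\,\dif Q$ runs over the relative interior of a simplex with linearly independent vertices. A linear subspace of dimension less than $|E|$ meets this simplex in a null set. Only countably many such subspaces are spanned by vectors $\Phi(x)$ with $V(x)=K^*$. We fix $Q$ so that $\int\Phi\,\dif Q$ lies in none of them, and put
\begin{align*}
\beta_i:=\int k_i\dif Q,\qquad P_i:=\beta_i^{-1}k_iQ,\qquad w_i:=\beta_i^\alpha\Big/\sum_j\beta_j^\alpha.
\end{align*}
Let $(\bm m,\bm\sigma)$ be the means and standard deviations of this family $\bm P$. All the $\sigma_i$ are positive.

Young's inequality states that $bt\le t^\alpha/\alpha+b_+^\kappa/\kappa$ for $t\ge0$ and $b\in\Reals$, with equality if and only if $t=b_+^{\kappa-1}$. Let $\bm R\in\Ple$ with $J(\bm R)<\infty$, so that $R_i\ll R_0$. Taking $t=\beta_i\,\dif R_i/\dif R_0$ and using $V\le K^*$, we obtain
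\begin{align*}
\sum_i\beta_i\int b_i\dif P_i\le\sum_i\beta_i\int b_i\dif R_i
\le\sum_i\frac{\beta_i^\alpha}{\alpha}\bigl(1+\alpha(\alpha-1)\DA(R_i\|R_0)\bigr)+\frac{K^*}{\kappa}.
\end{align*}
Equality holds for $\bm R=\bm P$, so $\bm P$ minimizes $J$ on $\Ple$. For any minimizer $\bm R$, equality forces $R_0$ to be concentrated on $\{V=K^*\}$ and $R_i=\beta_i^{-1}k_iR_0$. Comparing masses and means gives $\int\Phi\,\dif R_0=\int\Phi\,\dif Q$. By the choice of $Q$, the measure $R_0$ has at least $|E|$ atoms. This proves $N_\alpha(n)\ge2n-C_\alpha$.

Finally, take $n>C_\alpha+1$, so that no minimizer lies in $\PP_{n+1}$. Suppose that a sequence of data converging to $(\bm m,\bm\sigma)$ admitted minimizers in $\PP_{n+1}$. By Lemma~\ref{lem:compact} and lower semicontinuity, a weak limit would be a minimizer in $\PP_{n+1}\cap\Ple$, which is impossible. Hence the assertion of Theorem~\ref{th:main}(c) holds on a neighborhood of $(\bm m,\bm\sigma)$.
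\end{proof}

\section{Conclusion}\label{sec:conc}
The two-point theorem for $\alpha$-divergences is the first case of a rule that assigns one support point to each measure. Under exact means and positive variances, and outside finitely many reference means, the rule holds for every number of measures precisely when $-1<\alpha\le1$. The two ends of this range have different causes. For $\alpha\le-1$, the minimizer may leave the variance of the reference measure unused. For $\alpha>1$, the kernels of the dual problem have compact support and can produce about twice as many maxima.

For $n\ge2$ and $-1<\alpha\le1$, we have expressed the bound as the value of a convex problem in $3n+3$ variables, and not in closed form. We have also left open which orders $\alpha>1$ satisfy $N_\alpha(n)=n+1$ for a fixed $n\ge2$.

\appendices
\section{Proofs of Lemmas~\ref{lem:compact} and~\ref{lem:dual}}\label{ap:dual}
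\begin{proof}[Proof of Lemma~\ref{lem:compact}]
(1) Bounded second moments give tightness and uniform integrability of $|x|$. Hence the means pass to a weak limit, and the variances cannot increase. If the supports of the limit contain $k+1$ points in total, then $k+1$ disjoint neighborhoods of these points eventually have positive mass under $\sum_iP_i^{(j)}$. This proves the assertion on $\PP_k$.

(2) For $\bm y=(t_i,s_i,v_i)_{i=0}^n\in\Reals^{3n+3}$, let $\Gamma(\bm y)\in[0,\infty]$ be the infimum of $J$ over tuples of finite measures with masses $t_i$, first moments $s_i$ and second moments at most $v_i$. The function $\Gamma$ is convex, positively homogeneous, and nonincreasing in each $v_i$.

It is finite on the open set $O:=\{t_i>0,\ t_iv_i>s_i^2\text{ for all }i\}$. To see this, put $x_i=s_i/t_i$ and take $B>\max_i|x_i|$. Choose probability measures $T_i$ with means $x_i$, all with support exactly $\{x_0,\dots,x_n,\pm B\}$. For small $\epsilon>0$, the measures $t_i((1-\epsilon)\delta_{x_i}+\epsilon T_i)$ are feasible and have finite $J$. Hence $\Gamma$ is continuous on $O$ and has a subgradient at each point of $O$~\cite[Theorems 10.1 and 23.4]{rock}.

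Let $\bm y^0:=(1,m_i,m_i^2+\sigma_i^2)_{i=0}^n\in O$. By (1) and lower semicontinuity, $\Gamma(\bm y^0)$ is the minimum of $J$ on $\Ple$. It remains to show that $\Lambda\le\Gamma(\bm y^0)$. For small $\delta>0$, let $\bm R$ be a minimizer under the variance bounds $\sigma_i^2-\delta$. Put $\Delta_i:=\sigma_i^2-\Var(R_i)>0$, and take $B^2>\max_i\Delta_i$. Let $T_i$ be the measure on $\{0,\pm B/\sqrt\epsilon\}$ with mass $1$, mean $m_i$ and variance $\Var(R_i)+\Delta_i/\epsilon$. As $\epsilon\downarrow0$, its masses tend to $1-\Delta_i/B^2$ at $0$ and to $\Delta_i/(2B^2)$ at each of the other points. These limits are positive, so $\bm T$ is a family with bounded $J(\bm T)$ for small $\epsilon$. Since $(1-\epsilon)\bm R+\epsilon\bm T\in\Peq$, convexity gives $\Lambda\le J(\bm R)$. Letting $\delta\downarrow0$ and using the continuity of $\Gamma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
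Let $\bm g$ be a subgradient of $\Gamma$ at $\bm y^0$. Testing at $\bm0$ and $2\bm y^0$ gives $\bm g\cdot\bm y^0=\Lambda$, and hence $\Gamma(\bm y)\ge\bm g\cdot\bm y$ for all $\bm y$. Read the $n+1$ blocks of $\bm g$ as the coefficients of $-\psi,w_1\phi_1,\dots,w_n\phi_n$. The monotonicity of $\Gamma$ in the $v_i$ makes all these polynomials concave. For $Q=\delta_x$ and $P_i=t_i\delta_x$, we obtain
\begin{align*}
\sum_iw_if(t_i)\ge\sum_iw_it_i\phi_i(x)-\psi(x).
\end{align*}
Optimizing over $t_i\ge0$ gives \eqref{eq:h}. The value of this certificate is $\bm g\cdot\bm y^0=\Lambda$.
\end{proof}

\section{Proof of Lemma~\ref{lem:modes}}\label{ap:modes}
Let $\gamma>-1/2$, $\gamma\ne0$, and $\HH:=\{(x,y):y\ge0\}$. Open sets and boundaries are taken relative to $\HH$. On functions that are even in $y$, consider the operator of~\cite{weinstein},
\begin{align*}
\mathcal L:=\partial_x^2+\partial_y^2+\frac{2\gamma}{y}\partial_y,
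\end{align*}
which equals $\partial_x^2+(1+2\gamma)\partial_y^2$ on $y=0$. We use two facts.

First, if $\mathcal LV=0$ near a point and $\delta>0$, then $\pm V+\delta x^2$ has no local maximum there, because $\mathcal L(\pm V+\delta x^2)=2\delta>0$. Letting $\delta\downarrow0$ gives the \emph{maximum principle}: a solution on a bounded open subset of $\HH$, continuous on its closure, attains its extreme values on the boundary.

Second, two points with $y>0$ in a connected open subset of $\HH$ can be joined within it by a path in $\{y>0\}$. It suffices to replace $y$ by $\max(y,\epsilon)$ along any joining path, with $\epsilon$ small.

\begin{proof}[Proof of Lemma~\ref{lem:modes}]
We first treat $A=0$ and $g_z=\gamma^{-1}|x-z|^{-2\gamma}$, with all sites nonreal.

\emph{Extension to $\HH$.} For $z=\xi+\mathrm i\eta$, put $\rho:=(x-\xi)^2+y^2+\eta^2$ and
\begin{align*}
U_z(x,y):=\frac1\gamma\sum_{j\ge0}e_j(\eta y)^{2j}\rho^{-\gamma-2j},\qquad
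e_0=1,\quad\frac{e_{j+1}}{e_j}=\frac{2(\gamma+2j)(\gamma+2j+1)}{(j+1)(2j+1+2\gamma)}.
\end{align*}
We have $e_j/\gamma>0$ for $j\ge1$. The ratio is $4(1-1/j+O(j^{-2}))$, so $e_j/\gamma\sim C4^j/j$ with $C>0$. Also, $2\eta y/\rho\le1$ on $\HH$, with equality only at $(\xi,\eta)$. Thus $U_z$ is analytic away from this point, which we call its pole, and tends to $+\infty$ at the pole. It satisfies $U_z(x,0)=g_z(x)$, and $U_z\sim\rho^{-\gamma}/\gamma$ at infinity. For $s=\gamma+2j$, differentiation gives
\begin{align}\label{eq:L}
\mathcal L(y^{2j}\rho^{-s})=2j(2j-1+2\gamma)y^{2j-2}\rho^{-s}-4\eta^2s(s+1)y^{2j}\rho^{-s-2}.
\end{align}
The series for $\mathcal LU_z$ telescopes, so $\mathcal LU_z=0$ off the pole.

\emph{Perturbation.} Suppose that $v$ has $r+1$ strict local maxima. Surround them by disjoint compact intervals, on each of which $v$ is larger at the chosen point than at both ends. At infinity, $\sum_ic_iU_{z_i}$ tends to $0$ if $\gamma>0$ and to $-\infty$ if $\gamma<0$. In both cases, the limit is below every value of $v$. So there is a half-disc containing the intervals and the poles, such that the maximum of $\sum_ic_iU_{z_i}$ on its circular arc is smaller than the minimum of $v$ on the intervals.

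These strict inequalities persist for $V:=\sum_ic_iU_{z_i}+\epsilon x$ when $\epsilon$ is small. By Sard's theorem, we can choose $\epsilon$ so that $-\epsilon$ is a regular value of $v'$. Then $V(\cdot,0)$ has local maxima $x_1<\dots<x_{r+1}$, one in each interval, with $V_{xx}(x_j,0)<0$. Put $\lambda_j:=V(x_j,0)$.

\emph{Each maximum is connected to a pole.} At $(x_j,0)$, we have $V_y=0$ and $V_{yy}=-V_{xx}/(1+2\gamma)>0$. Hence a short open vertical segment above $(x_j,0)$ lies in a component $\Omega_j$ of $\{V>\lambda_j\}$. This component does not meet the circular arc, so it is bounded. As $V=\lambda_j$ on its boundary, the maximum principle shows that it contains a pole.

\emph{Two maxima cannot share a pole.} There are at most $r$ poles, so $\Omega_j\cap\Omega_{j'}\ne\emptyset$ for some $j<j'$. Let $\lambda:=\min(\lambda_j,\lambda_{j'})$. There is a path from $(x_j,0)$ to $(x_{j'},0)$ on which $V\ge\lambda$, and which lies in $\{y>0\}$ except for its ends. Both maxima are strict, so $V(x_*,0)<\lambda$ for some $x_*\in(x_j,x_{j'})$. The path and its mirror image form a closed curve with winding number $\pm1$ about $(x_*,0)$. The component of $\{V<\lambda\}$ containing $(x_*,0)$ misses this curve, and is therefore bounded. Its closure contains no pole, and $V=\lambda$ on its boundary. This contradicts the maximum principle.

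Hence $v$ has at most $r$ strict local maxima. Being analytic and nonconstant, it has no other local maxima.

\emph{The remaining cases.} If a locally uniform limit of continuous functions has $N$ strict local maxima, the approximating functions eventually have at least $N$ local maxima. It is thus enough to approximate $v$, up to additive constants, by sums of the kind already treated. A real site is obtained by letting $\eta\downarrow0$. The cases $\alpha=0$ and $\alpha=1$ follow from
\begin{align*}
-\log|x-z|^2=\lim_{\gamma\downarrow0}\frac{|x-z|^{-2\gamma}-1}{\gamma},\qquad
e^{-(x-\xi)^2/(2\eta)}=\lim_{\gamma\to\infty}\Bigl(1+\frac{(x-\xi)^2}{2\eta\gamma}\Bigr)^{-\gamma}.
\end{align*}
If $A>0$, one additional kernel suffices, since for each fixed $\gamma\neq0$,
\begin{align*}
-A(x-b)^2=\lim_{\eta\to\infty}\frac{A\eta^2}{\gamma}\Bigl[\Bigl(1+\frac{(x-b)^2}{\eta^2}\Bigr)^{-\gamma}-1\Bigr].
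\end{align*}
A diagonal sequence combines these limits.
\end{proof}

\section{Proof of Lemma~\ref{lem:unique}}\label{ap:unique}
\begin{proof}
Suppose that $\nu\ne0$. Since $\nu(\Reals)=0$, we have $k\ge1$, and $\nu$ has at most $k$ positive atoms.

\emph{The case $\alpha=0$.} The nonzero rational function $\int(x-z)^{-1}\dif\nu(x)$ of $z$ has a numerator of degree at most $k$. Since $(x-z)^{-1}=(x-\bar z)\ell_z(x)$, it vanishes at the $2k$ points $z_i,\bar z_i$. This is impossible.

\emph{The case $\alpha=1$.} Let $W_t$ be the convolution of $\nu$ with the centered Gaussian density of variance $t$. We use the Descartes--Laguerre rule of signs~\cite{ps}: the number of real zeros of a nonzero exponential sum or Laplace transform, counted with multiplicity, is at most the number of sign changes of its coefficients or its density. It shows that $W_t$ has at most $k$ zeros, and at most as many zeros as $W_s$ has sign changes, for any $0<s<t$. By assumption, $W_{\eta_i}$ has a zero of multiplicity at least $3$ at $\xi_i$. Each such zero adds at least $2$ to the excess of the number of zeros over the number of sign changes. Going through the distinct $\eta_i$ in increasing order, we obtain $2k\le k$, a contradiction.

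\emph{The case $\alpha\ne0,1$.} On $\HH$, define
\begin{align*}
W(x,y):=\frac1\gamma\int\bigl((x-u)^2+y^2\bigr)^{-\gamma}\dif\nu(u),
\end{align*}
with the values $\pm\infty$ at the atoms if $\gamma>0$. By \eqref{eq:L} with $j=0$ and $\eta=0$, we have $\mathcal LW=0$ off the atoms. The function $W$ is singular at the atoms, so it is not identically zero. Since $\nu(\Reals)=0$, it is $O((x^2+y^2)^{-\gamma-1/2})$ at infinity and tends to $0$. The assumptions give $W=0$ and $\nabla W=0$ at each $z_i$.

Every component $\Omega$ of $\{W>0\}$ contains a positive atom. Otherwise, take $0<\lambda<\sup_\Omega W$. The set $\Omega\cap\{W>\lambda\}$ is bounded, and $W+\delta x^2$ has a local maximum in it for small $\delta>0$. By Appendix~\ref{ap:modes}, this can happen only at an atom, which must be negative. But a negative atom is outside $\Omega$ if $\gamma>0$. If $\gamma<0$, it is a strict local minimum of $W+\delta x^2$, because $W$ grows from it like the distance to the power $-2\gamma<1$. Hence $\{W>0\}$ has at most $k$ components.

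The lowest nonzero homogeneous term of the Taylor series of $W$ at $z_i$ has degree at least $2$. It is harmonic, because $\Delta W=-2\gamma W_y/y$. So four short segments leave $z_i$ on which $W$ has the signs $+,-,+,-$ in cyclic order. Form a multigraph whose vertices are the components of $\{W>0\}$, and whose $i$th edge joins the components containing the two positive segments at $z_i$. It has $k$ edges and at most $k$ vertices, so it contains a cycle, possibly a loop.

Joining the segments inside the components along this cycle gives a closed path in $\{y>0\}$ on which $W\ge0$. The path passes exactly once through some $z_i$, along its two positive segments. Its winding numbers about points of the two negative segments close to $z_i$ differ by $1$, so one of them is nonzero. Thus $W$ takes a negative value in a bounded region whose closure lies in $\{y>0\}$ and on whose boundary $W\ge0$. This contradicts the maximum principle.
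\end{proof}

\section{Proof of Lemma~\ref{lem:periodic}}\label{ap:periodic}
\begin{proof}
The function $H(\tau):=K_\tau(0)-K_\tau(\tau/2)$ is continuous on $(0,\infty)$ and equals $1$ for $\tau\ge2$. By Poisson's integral and the asymptotic expansion of the Bessel function $J_{\kappa+1/2}$~\cite{watson},
\begin{align*}
\hat K(\omega):=\int K(x)\cos(\omega x)\dif x
&=\sqrt\pi\,\Gamma(\kappa+1)(2/\omega)^{\kappa+1/2}J_{\kappa+1/2}(\omega)\\
&=C\omega^{-\kappa-1}\Bigl(\cos\Bigl(\omega-\frac{(\kappa+1)\pi}2\Bigr)+O(\omega^{-1})\Bigr)
\end{align*}
as $\omega\to\infty$, where $C>0$ and $\Gamma$ is here the gamma function. The Fourier series of $K_\tau$ therefore converges absolutely. With $\omega=2\pi/\tau$, it gives
\begin{align*}
H(\tau)=\frac4\tau\sum_{j=1,3,5,\dots}\hat K(j\omega).
\end{align*}
Choose a large $\omega$ with $\cos(\omega-(\kappa+1)\pi/2)=-1$. Since $\kappa>1$, the last sum is at most
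\begin{align*}
C\omega^{-\kappa-1}\Bigl(-1+\sum_{j\ge3}j^{-2}+O(\omega^{-1})\Bigr)<0.
\end{align*}
Hence $H(\tau)=0$ for some $\tau\in(0,2)$. For this $\tau$, if one of $0$ and $\tau/2$ maximizes $K_\tau$, so does the other. Otherwise, a maximizer $x$ is not congruent to $-x$ modulo $\tau$, and $-x$ is also a maximizer because $K_\tau$ is even.
\end{proof}

\end{document}
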